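# Power Sampling Revisited: Short Proofs of the Token-Level Decomposition and Its Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2026) write the next-token law of a language model's power distribution as a rescaled low-temperature law, and estimate the scaling factor by rollouts. We prove their decomposition at full strength in one line, with no case distinction. This is simpler than their full derivation, but it is the calculation outlined in their own proof sketch, and we do not claim to improve on that sketch. The substantive simplification concerns the accompanying error bounds. One exact identity with a bounded remainder gives both the $\mathcal O(1/M)$ bias of the rollout estimator and the $\mathcal O(1/M^2)$ bias of its jackknife correction. One deterministic inequality then gives the high-probability guarantee, closes a gap in its original proof, and provides a test for nonnegativity of the jackknife probabilities.

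## 1. Introduction

Raising the sequence probabilities of a large language model (LLM) to a power $\alpha>1$ can improve its reasoning without training (Karan & Du, 2025). Ji et al. (2026) sample approximately from this distribution one token at a time. Their theory has two parts. The main theorem (their Theorem 3.1) is an exact formula for the next-token law. Two lemmas and a corollary then bound the error made when that formula is evaluated with $M$ rollouts per token.

The two parts leave very different room for simplification. The main theorem is one application of the product rule away from the definitions. The error bounds are obtained through Taylor expansions, an infinite series for the bias, and a union bound over all leave-one-out estimates. We show that none of these three devices is needed. Our contributions are as follows:

1. We prove the main theorem by one identity, which also covers the last position, tokens of probability zero and blocks of tokens. **If the original sketch is counted as a proof, as we think it should be, we match the simplest known proof of this theorem and do not beat it.**
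2. We derive both bias rates from a finite identity, so no convergence question arises.
3. We bound the jackknife correction in terms of the largest rollout weight. This yields the high-probability guarantee with an explicit sample size.

No result of Ji et al. is assumed. The only external theorem used in the proofs is Hoeffding's inequality, and only for the final corollary.

## 2. Power & Low-Temperature Distributions

Let $p$ be a language model over a finite vocabulary $\mathcal V$, generating $x_0,\dots,x_T$ after a prompt $\boldsymbol q$. Fix $0\le t\le T$ and a history $h=(\boldsymbol q,\boldsymbol x_{0:t-1})$. We write $a,b$ for values of $x_t$ and $y\in\mathcal V^{T-t}$ for a completion $\boldsymbol x_{t+1:T}$. The two next-token laws are defined by

$$
p^{(\mathrm{low.\,temp})}_\alpha(a\mid h)=\frac{p^\alpha(a\mid h)}{\sum_b p^\alpha(b\mid h)},
\qquad
p^{(\mathrm{pow})}_\alpha(a\mid h)=\frac{\sum_y p^\alpha(h,a,y)}{\sum_b\sum_y p^\alpha(h,b,y)}. \tag{1}
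$$

We assume $p(h)>0$, which is exactly the condition for the second denominator to be nonzero. When $t=T$, the only completion is the empty one, and it has probability one. When $p(a\mid h)=0$, the law $p(\cdot\mid h,a)$ may be chosen arbitrarily.

## 3. Decomposing and Approximating Power Distributions

We begin with the exact formula and then turn to its estimation.

**Theorem 3.1** (Ji et al., 2026). *Let $\alpha>1$ and $\zeta_t(a)=\sum_y p^\alpha(y\mid h,a)$. Then, for every $a\in\mathcal V$,*

$$
p^{(\mathrm{pow})}_\alpha(a\mid h)=\frac{p^\alpha(a\mid h)\,\zeta_t(a)}{\sum_b p^\alpha(b\mid h)\,\zeta_t(b)}. \tag{2}
$$

*Proof.* By the product rule,

$$
\sum_y p^\alpha(h,a,y)=\sum_y\big[p(h)\,p(a\mid h)\,p(y\mid h,a)\big]^\alpha=p^\alpha(h)\,p^\alpha(a\mid h)\,\zeta_t(a).
$$

Divide each side by its sum over $a$. ∎

The full derivation of Ji et al. (their Appendix A.1) splits off the chosen token, passes to odds against every other token, and treats $t=T$ separately. The proof above omits these steps and never divides by $p(a\mid h)$. At $t=T$ we have $\zeta_T\equiv1$, so the two laws in (1) agree. The same line applies when $a$ is a block of tokens.

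### 3.1. Rollout Estimation as a Ratio of Means

Discard the tokens with $p(b\mid h)=0$, fix a token $a$, and put $\theta=p^{(\mathrm{pow})}_\alpha(a\mid h)$. In each of $M\ge2$ independent rounds $r$, draw a completion $y^{[r]}_b\sim p(\cdot\mid h,b)$ for every token $b$. Set

$$
F_r(b)=p^\alpha(b\mid h)\,p^{\alpha-1}(y^{[r]}_b\mid h,b),\qquad X_r=F_r(a),\qquad S_r=\sum_bF_r(b).
$$

The pairs $(X_r,S_r)$ are i.i.d., with $0\le X_r\le S_r$ and $S_r>0$. Since $\mathbb E F_r(b)=p^\alpha(b\mid h)\zeta_t(b)$, Theorem 3.1 says that $\theta=\mathbb EX_1/\mathbb ES_1$. The plain, leave-one-out and jackknife estimators of Ji et al. are

$$
\hat\theta=\frac{\sum_rX_r}{\sum_rS_r},\qquad
\hat\theta_{-s}=\frac{\sum_{r\ne s}X_r}{\sum_{r\ne s}S_r},\qquad
\hat\theta_{\mathrm{JK}}=M\hat\theta-\frac{M-1}{M}\sum_{s=1}^M\hat\theta_{-s}.
$$

We normalise and centre the rollout scores:

$$
W_r=\frac{S_r}{\mathbb ES_1},\qquad D_r=\frac{X_r-\theta S_r}{\mathbb ES_1}.
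$$

Let $L\ge1$ be the largest of the finitely many values of $W_1$. It does not depend on $M$, and

$$
\mathbb EW_r=1,\qquad \mathbb ED_r=0,\qquad 0<W_r\le L,\qquad -\theta W_r\le D_r\le(1-\theta)W_r. \tag{3}
$$

### 3.2. Bias Analysis from One Identity

Let bars denote averages over the rounds, and put $U=1-\bar W$. The error $e=\hat\theta-\theta$ equals $\bar D/\bar W$, so $e=\bar D+Ue$. Also $|e|\le1$, because $\hat\theta$ and $\theta$ both lie in $[0,1]$. Substituting the equation into itself gives, for every $k\ge1$,

$$
e=\bar D\,(1+U+\dots+U^{k-1})+U^ke,\qquad |U^ke|\le|U|^k. \tag{4}
$$

This holds for every outcome of the rollouts, whether or not $U$ is small. The choice $k=2$ gives the first rate.

**Lemma 3.2.** *The plain estimator satisfies $|\mathbb E\hat\theta-\theta|\le 2\,\mathbb E[W_1^2]/M\le 2L/M$.*

The choice $k=6$ gives the second.

**Lemma 3.3.** *The jackknife estimator satisfies $\mathbb E\hat\theta_{\mathrm{JK}}=\theta+\mathcal O(1/M^2)$, with a constant depending only on $L$.*

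These recover the lemmas with the same numbers in Ji et al. The proofs are in Appendices A.1 and A.2.

### 3.3. Stability and Concentration of the Jackknife

The jackknife subtracts two terms of order $M$, so bounding them separately loses a factor of $M$. Performing the subtraction first avoids this loss.

**Lemma 3.4.** *Let $\omega=\max_sS_s/\sum_rS_r$. For every outcome of the rollouts,*

$$
|\hat\theta_{\mathrm{JK}}-\hat\theta|\le\frac{\omega}{1-\omega}\,\hat\theta .
$$

The jackknife estimates sum to one over the tokens, and $\omega$ does not depend on the token. They therefore form a probability vector whenever no round carries more than half of the total weight. The lemma also reduces concentration of $\hat\theta_{\mathrm{JK}}$ to that of two sample means.

**Corollary 3.5.** *Let $\epsilon,\delta\in(0,1)$. If $M\ge5L^2\epsilon^{-2}\log(3/\delta)$, then*

$$
\mathbb P\big[\,|\hat\theta_{\mathrm{JK}}-\theta|\le\epsilon\,\big]\ge1-\delta .
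$$

This is the guarantee stated in Appendix A.4 of Ji et al. Their argument reaches an error bound proportional to $M$. It then absorbs that factor into a constant, although $M$ must grow as $\epsilon\to0$. With Lemma 3.4 the factor does not appear. The proofs are in Appendices A.3 and A.4 below.

## 4. Worked Examples

**Balanced Rollouts.** In the toy model of Ji et al., $\alpha=4$. The token `PLAN` has probability $0.4$, with completions of probabilities $0.95$ and $0.05$. The token `GUESS` has probability $0.6$, with completions of probabilities $0.55$ and $0.45$. The scaling factors are about $0.815$ and $0.133$, so (2) gives `PLAN` probability about $0.55$.

Every $S_r$ lies in $[0.0118,\,0.0436]$, so no round outweighs four others. By Lemma 3.4, the jackknife always returns a probability vector in this model when $M\ge5$.

**One Dominant Rollout.** Some condition on the weights is necessary. Take $\alpha=M=2$ and two equally likely tokens $a,b$. Let $a$ have $100$ equally likely completions, and let $b$ have two, of probabilities $0.99$ and $0.01$. If each completion of $b$ is drawn once, then $\omega=50/51$, and for token $a$,

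$$
\hat\theta_{\mathrm{JK}}=\frac2{51}-\frac12\Big(\frac12+\frac1{100}\Big)<0 .
$$

## 5. Related Works

**Decompositions of the Power Distribution.** The closest argument to our proof of Theorem 3.1 is the sketch in Ji et al. (2026), to which the idea belongs. Earlier, Shih et al. (2023) removed the prefix likelihood from the weights of a joint temperature-scaling objective, and Karan & Du (2025) contrasted the two laws in (1).

Nguyen et al. (2026, Theorem 1) start from the sequence-level law and prove a block version by dividing consecutive prefix marginals. Tomihari & Sato (2026, Proposition 1) express the correction through Rényi entropies of the suffix. Zenn & Geiping (2026) interpret it as the optimal twist in sequential Monte Carlo.

**Ratio Estimators and the Jackknife.** The estimator $\hat\theta$ is a self-normalised importance sampling estimator, and the rate in Lemma 3.2 is known in that generality (Agapiou et al., 2017, Theorem 2.1). The relation $e=\bar D+Ue$ is the standard linearisation of a ratio. Shin et al. (2026, Appendix F.3) likewise isolate a leading bias term and use boundedness of the ratio to control the remainder.

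Jackknife bias cancellation is due to Quenouille (1956) and was applied to ratios by Durbin (1959). The deletion formula behind Lemma 3.4 is the ratio analogue of the one used in regression by Miller (1974) and Hinkley (1977). We have not seen the inequality of Lemma 3.4 stated elsewhere, but its ingredients are classical.

## 6. Conclusions and Future Work

The decomposition theorem needs only the product rule and $(uv)^\alpha=u^\alpha v^\alpha$, and we found no proof that uses less. Its three statistical guarantees follow from identity (4), Lemma 3.4 and Hoeffding's inequality.

Like the original statements, they concern a fixed history, the whole vocabulary and untruncated rollouts. The constant $L$ can grow exponentially with the remaining horizon. Bounding it for trained models, and controlling the effect of truncation, would require further assumptions.

## Impact Statement

This note concerns the analysis of an existing sampler and introduces no new model capability. The test $\omega\le1/2$ can be evaluated from rollouts that the sampler already generates.

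## References

- Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3), 2017. arXiv:1511.06196.
- Durbin, J. A note on the application of Quenouille's method of bias reduction to the estimation of ratios. *Biometrika*, 46, 1959.
- Hinkley, D. V. Jackknifing in unbalanced situations. *Technometrics*, 19(3), 1977.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- Ji, X., Tutunov, R., Zimmer, M., and Bou Ammar, H. Scalable power sampling: Unlocking efficient, training-free reasoning for LLMs via distribution sharpening. arXiv:2601.21590, 2026.
- Karan, A. and Du, Y. Reasoning with sampling: Your base model is smarter than you think. arXiv:2510.14901, 2025.
- Miller, R. G. An unbalanced jackknife. *Annals of Statistics*, 2(5), 1974.
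- Nguyen, T., Zimmer, M., Tutunov, R., Ji, X., and Bou Ammar, H. The model knows, the decoder finds: Future value guided particle power sampling. arXiv:2605.02427, 2026.
- Quenouille, M. H. Notes on bias in estimation. *Biometrika*, 43, 1956.
- Shih, A., Sadigh, D., and Ermon, S. Long horizon temperature scaling. *ICML*, 2023. arXiv:2302.03686.
- Shin, S., Pang, J., and Jun, K.-S. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
- Tomihari, A. and Sato, I. Power distribution bridges sampling, self-reward RL, and self-distillation. arXiv:2605.04542, 2026.
- Zenn, J. and Geiping, J. When are likely answers right? On sequence probability and correctness in LLMs. arXiv:2606.27359, 2026.

## A. Theoretical Results

### A.1. Proof of Lemma 3.2

Take expectations in (4) with $k=2$. Both $\bar D$ and $U$ are averages of centred variables from independent rounds, so

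$$
|\mathbb Ee|\le|\mathbb E[\bar DU]|+\mathbb E[U^2]
=\frac{|\mathbb E[D_1W_1]|+\operatorname{Var}W_1}{M}
\le\frac{2\,\mathbb E[W_1^2]}M\le\frac{2L}M .
$$

The last two steps use $|D_1|\le W_1\le L$ and $\mathbb EW_1=1$ from (3). ∎

### A.2. Proof of Lemma 3.3

Consider a product of $n\le6$ factors, each equal to $\bar D$ or $U$. Expand it as $M^{-n}$ times a sum over $n$-tuples of rounds, and group the tuples according to which entries coincide.

A pattern with $m$ distinct rounds occurs $M(M-1)\cdots(M-m+1)$ times. Its terms have a common expectation, independent of $M$ and at most $L^n$ in absolute value. This expectation vanishes if some round occurs exactly once, so only $m\le n/2$ contributes. Hence the expected product is a polynomial in $1/M$ whose terms all have degree at least $n/2$, with coefficients bounded in terms of $L$.

In particular, $\mathbb E[U^6]=\mathcal O(M^{-3})$. Taking $k=6$ in (4), the bias $\beta_M=\mathbb Ee$ of the plain estimator with $M\ge1$ rounds satisfies

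$$
\beta_M=\frac{c_1}M+\frac{c_2}{M^2}+\mathcal O(M^{-3}),
$$

where $c_1,c_2$ do not depend on $M$. Each $\hat\theta_{-s}$ is a plain estimator with $M-1$ rounds. Therefore

$$
\mathbb E\hat\theta_{\mathrm{JK}}-\theta=M\beta_M-(M-1)\beta_{M-1}=-\frac{c_2}{M(M-1)}+\mathcal O(M^{-2})=\mathcal O(M^{-2}).
$$

All constants are bounded in terms of $L$. ∎

### A.3. Proof of Lemma 3.4

Put $\omega_s=S_s/\sum_rS_r$ and $\xi_s=X_s/\sum_rS_r$. Each $\omega_s$ is below one, since $M\ge2$ and all $S_r$ are positive. We have $\hat\theta_{-s}=(\hat\theta-\xi_s)/(1-\omega_s)$, and so

$$
\hat\theta_{\mathrm{JK}}-\hat\theta
=\frac{M-1}M\sum_s(\hat\theta-\hat\theta_{-s})
=\frac{M-1}M\left[\sum_s\frac{\xi_s}{1-\omega_s}-\sum_s\frac{\hat\theta\,\omega_s}{1-\omega_s}\right].
$$

In each sum inside the brackets, the numerators are nonnegative and add up to $\hat\theta$. Both sums thus lie in $[\hat\theta,\ \hat\theta/(1-\omega)]$, an interval of length $\hat\theta\omega/(1-\omega)$. ∎

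### A.4. Proof of Corollary 3.5

We use Hoeffding's inequality (1963, Theorem 2). If $Z_1,\dots,Z_M$ are independent and each takes values in an interval of length $L$, then for $u>0$,

$$
\mathbb P[\bar Z-\mathbb E\bar Z\ge u]\le\exp(-2Mu^2/L^2).
$$

By (3), this applies to each of $D_r$, $-D_r$ and $-W_r$. With $u=\epsilon/3$, each of the three probabilities is at most $\delta/3$. So with probability at least $1-\delta$, we have $|\bar D|\le\epsilon/3$ and $\bar W\ge2/3$.

The hypothesis also implies $M\ge5L/\epsilon$. On this event, therefore,

$$
|\hat\theta-\theta|=\frac{|\bar D|}{\bar W}\le\frac\epsilon2,
\qquad
\omega\le\frac{L}{M\bar W}\le\frac\epsilon3 .
$$

Lemma 3.4 gives $|\hat\theta_{\mathrm{JK}}-\hat\theta|\le\omega/(1-\omega)\le\epsilon/2$. Adding the two errors completes the proof. ∎
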